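\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\up}{\overline{\mathbb E}}
\newcommand{\lo}{\underline{\mathbb E}}
\newcommand{\G}{\mathbb G_n}
\newcommand{\td}{\tilde\delta}

\title{Robust Score Tests with Nuisance Parameters\\ when the Null Model Is Incomplete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Kaido (2022) proposed a score test for discrete choice models that are complete under the null hypothesis. Their main theorem concerns its limiting rejection probability at a fixed value of the nuisance parameter. We remove the completeness requirement and strengthen the conclusion. Our test has level $\alpha$ in every sample, however outcomes are selected across observations. Under smoothness and separation conditions, its worst-case rejection probability is within $Cn^{-1/4}(\ln n)^2$ of $\alpha$, uniformly over interior nuisance values and over complete, nearly complete and incomplete null models. A plug-in version obeys the same error bound, although the nuisance parameter may be only partially identified. Against a chosen family of local alternatives, the guaranteed power is the best possible up to that error. We also show that the original theorem needs a correction.
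\end{abstract}

\section{Introduction}
Many discrete choice models predict a set of outcomes and say nothing about which one occurs. Given covariates $X$, latent variables $U$ and a parameter $\theta$, such a model requires only that
\begin{align}
Y\in G(U|X;\theta).
\end{align}
The model is \emph{complete} at $\theta$ if $G$ is almost surely a singleton. Otherwise an unknown selection mechanism picks $Y$, and it can make the outcomes heterogeneous and dependent even when the latent variables are i.i.d.

Write $\theta=(\beta,\delta)$, where $\delta$ is a nuisance parameter. Chen and Kaido (2022, henceforth CK) test $\beta=\beta_0$ with the score of a least favorable parametric model, evaluated at an estimator of $\delta$. Their Theorem 3.1 states that the null rejection probability tends to the nominal level $\alpha$. It rests on completeness at $\beta_0$, which makes the null data i.i.d.\ and allows $\delta$ to be estimated by maximum likelihood. This requirement excludes a test for one source of incompleteness in the presence of another. It also prevents inversion of the test, since the model is typically incomplete at most values of $\beta$.

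This paper proves a size theorem without that requirement. Let $\mathcal P^n_\delta$ be the set of laws of the outcomes allowed at $(\beta_0,\delta)$. We construct a score test $\phi_n$ such that
\begin{align}
\alpha-Cn^{-1/4}(\ln n)^2\ \le\ \sup_{P\in\mathcal P^n_\delta}E_P[\phi_n]\ \le\ \alpha .\label{eq:main}
\end{align}
The upper bound needs no regularity conditions. The lower bound holds under smoothness and separation conditions, uniformly over interior $\delta$, and its constant does not depend on how incomplete the model is. Directed at one family of local alternatives, the test attains the largest possible guaranteed power up to the same error. At a regular complete null, its score is the efficient score to first order.

We compute the least favorable pair while also minimizing over the null value of $\delta$. This makes the score Neyman orthogonal. The difficulty is to show that the score is stable in $\delta$. It is defined by inequality constraints, the binding ones change with $\delta$, and near a complete model all of them nearly bind. We prove stability without restricting which constraints bind.

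Two further results concern CK directly. First, they assume that every alternative close to $\beta_0$ is robustly testable (their Assumption 1(ii)), and they conjecture in a footnote that their framework extends beyond this case. Our theorems give such an extension. Second, their score is not orthogonal in general, and their Theorem 3.1 is false as stated in the version on which this paper is based. In an example satisfying its assumptions, the nominal 5\% test has limiting rejection probability 1\%.

\subsection{Relation to the Literature}
Epstein, Kaido and Seo (2016) introduced inference that is valid under arbitrary selection across observations, and Li and Henry (2022) obtained exact finite-sample tests. Both test the whole vector $\theta$, so subvector inference requires projection, which is generally conservative. We borrow their idea of calibrating a statistic with the latent predicted sets. Kaido and Zhang (2025) give finite-sample subvector tests based on sample splitting and Markov's inequality, without a lower bound on size or an optimality result. The subvector methods of Bugni, Canay and Shi (2017) and Kaido, Molinari and Stoye (2019) are asymptotic and assume i.i.d.\ outcomes.

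Least favorable pairs are due to Huber and Strassen (1973). Kaido and Zhang (2019) brought them to incomplete models, showed that they have a product form, and studied local power, including settings where the alternatives nearest the null are not robustly testable. Our power envelope has the form found there and in Rieder (2014). Our contribution is to attain it with $\delta$ unknown, with finite-sample level and a uniform error bound.

Several other ingredients are known. Orthogonal scores are due to Neyman (1959), and Newey (1994) discusses their link with profiling. Maximizing a $p$-value over a confidence set is due to Berger and Boos (1994). Chaudhuri and Zivot (2011) and Andrews (2017) combine such a first step with an orthogonal score in weakly identified models. Our first step uses the sets of Yatracos (1985), and rounding $\delta$ to a grid is Le Cam's device. The stability argument uses the bound of Glaeser (1963) on the gradient of a nonnegative function. To our knowledge, the stability result (Lemma \ref{lem:stable}) and the two-sided bound \eqref{eq:main} for an efficient subvector test are new.

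\section{Set-up}
The outcome takes values in a finite set $\mathcal Y$, and $G$ is measurable with nonempty values. The latent variables $U_1,\dots,U_n$ are i.i.d.\ with law $F_\theta$ and independent of the covariates. Unless stated otherwise, probabilities are conditional on the covariates $x_1,\dots,x_n$. The predicted sets $K_i=G(U_i|x_i;\theta)$ are then independent.

Let $m_\theta(K|x)$ be the probability that $G(U|x;\theta)=K$. The containment and capacity functionals are
\[
\nu_\theta(A|x)=\sum_{K\subseteq A}m_\theta(K|x),\qquad \nu^*_\theta(A|x)=1-\nu_\theta(A^c|x).
\]
A \emph{selection} $\eta$ assigns to each nonempty $K\subseteq\mathcal Y$ a probability $\eta_K$ on $K$. By Artstein (1983), the densities allowed for one observation are
\begin{align}
\mathfrak q_\theta(x)=\Big\{\sum_Km_\theta(K|x)\eta_K:\ \eta\text{ a selection}\Big\}
=\big\{q:\ q(A)\ge\nu_\theta(A|x)\text{ for all }A\subseteq\mathcal Y\big\}.\label{eq:core}
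\end{align}
The set $\mathcal P^n_\theta$ contains every law of $(Y_1,\dots,Y_n)$ that can be realized jointly with $(K_1,\dots,K_n)$ so that $Y_i\in K_i$ for all $i$. In particular, $Y_i$ may depend on the latent variables of all observations.

\subsection{Motivating examples}
The first example is the leading one in CK. Below, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{example}[Entry Game]\label{ex:game}
As in Bresnahan and Reiss (1991), player $j\in\{1,2\}$ chooses $y^{(j)}\in\{0,1\}$ and earns
$y^{(j)}(x^{(j)\prime}\delta^{(j)}+\beta^{(j)}y^{(-j)}+u^{(j)})$, where $\beta^{(j)}\le0$. The shocks are independent standard normal, the covariates are bounded, and $G$ is the set of pure strategy equilibria. Its only non-singleton value is $\{(1,0),(0,1)\}$, which has probability
\[
\prod_{j=1}^2\big[\Phi(x^{(j)\prime}\delta^{(j)})-\Phi(x^{(j)\prime}\delta^{(j)}+\beta^{(j)})\big].
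\]
CK test $\beta_0=0$. We allow any $\beta_0\le0$ in a bounded set. This includes values of order $n^{-1/4}$, at which the effect of selection is comparable to sampling error. Let $\pi_\delta(x)$ be the probability that neither player enters. We assume $E|\pi_\delta(X)-\pi_{\td}(X)|\ge c\|\delta-\td\|$ for some $c>0$, which holds in CK's simulation design.
\end{example}

In the next example, the nuisance parameter cannot be estimated consistently under the null.

\begin{example}[Probit with a Bracketed Regressor]\label{ex:probit}
Let $Y=1\{W'\delta+\beta V+U\ge0\}$, with $U\sim N(0,1)$ and $\beta\ge0$. As in Manski and Tamer (2002), $V$ is known only to lie in an interval, here $[B,B+1]$ with $B\in\{0,2\}$. We observe $X=(W,B)$. The vector $W$ is bounded, its first entry is 1, $E[WW']$ is nonsingular, and $P(B=2|W)$ is bounded away from 0 and 1. The value of $V$ acts as the selection, so
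\begin{align}
\mathfrak q_\theta(w,b)=\big\{q:\ \Phi(w'\delta+\beta b)\le q(1)\le\Phi(w'\delta+\beta(b+1))\big\}.\label{eq:probit}
\end{align}
The model is complete only at $\beta=0$. If $\beta_0>0$ and $V=B+1/2$, the same data are compatible with any shift of the intercept by at most $\beta_0/2$. They are also compatible with every $\beta$ near $\beta_0$. Hence both parts of CK's Assumption 1 fail.
\end{example}

\section{Testing Hypotheses}
We test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$, with $\delta$ in a compact convex set $\Theta_\delta\subset\mathbb R^d$. We omit $\beta_0$ from the notation and write $m_\delta,\nu^*_\delta,\mathfrak q_\delta$ and $\mathcal P^n_\delta$.

A score test directs power toward particular alternatives. We describe them by a \emph{target family} of models of the form above, indexed by $(\delta,h)\in\Theta_\delta\times\mathcal H$, where $\mathcal H\subset\mathbb R^k$ is compact and contains 0. Let $\mu_{\delta,h}$, $\mathfrak r_{\delta,h}(x)$ and $\mathcal R^n_{\delta,h}$ be its containment functional, set of densities and set of joint laws. The simplest target is the structural model at $(\beta_0+h,\delta)$. If those alternatives are not robustly testable, the family can start at the boundary of the testable ones instead. The choice of target does not affect the finite-sample level.

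\subsection{Least Favorable Scores}
CK form their least favorable pair with the same $\delta$ under both hypotheses. The proof of their Theorem 3.1 asserts that the mean of the resulting score $\dot\ell_\beta$ has zero derivative in $\delta$. That derivative equals $-E[\dot\ell_\beta\dot\ell_\delta']$, where $\dot\ell_\delta$ is the nuisance score, and it need not vanish.

\begin{proposition}\label{prop:counter}
In Example \ref{ex:probit}, let $W=1$, $P(B=2)=1/2$ and $\beta_0=0$, with i.i.d.\ covariates and an interior true $\delta$. Then CK's Assumptions 1--6 hold. For $\alpha<1/2$, the unconditional null rejection probability of their test tends to $1-\Phi(\sqrt2z_\alpha)<\alpha$.
\end{proposition}

At a complete null, Neyman's projection repairs this problem. At an incomplete null there is no single likelihood in which to project, so we build the correction into the least favorable pair.

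\begin{definition}[Profiled least favorable score]\label{def:score}
Given $(\delta,h)$, let $(\delta^*,(q_i,r_i)_{i\le n})$ attain
\begin{align}
\rho_{\delta,h}^2=\min_{\delta^*\in\Theta_\delta}\ \min_{q_i\in\mathfrak q_{\delta^*}(x_i),\ r_i\in\mathfrak r_{\delta,h}(x_i)}\ \sum_{i=1}^n\sum_{y\in\mathcal Y}\frac{(r_i(y)-q_i(y))^2}{p_i(y)},\qquad p_i=\frac{q_i+r_i}2.\label{eq:lfp}
\end{align}
The score is $s_i^{\delta,h}=\sqrt n\,(r_i-q_i)/p_i$, and the normalized score is $u_i^{\delta,h}=s_i^{\delta,h}/\rho_{\delta,h}$.
\end{definition}

We set $0/0=0$. For given $\delta^*$, the problem separates into $n$ convex programs with the linear constraints \eqref{eq:core}. Any minimizer may be used. One exists under Assumption \ref{as:smooth} below; if none exists, use any feasible point.

\subsection{Model Incompleteness under the Null Hypothesis}
We measure the distance between a null model and a target by
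\begin{align}
D(\td;\delta,h|x)=\max_{A\subseteq\mathcal Y}\big[\mu_{\delta,h}(A|x)-\nu^*_{\td}(A|x)\big],\label{eq:D}
\end{align}
and write $D_n(\td;\delta,h)$ for its average over $x_1,\dots,x_n$. The test uses a finite nonempty set $H\subset\mathcal H$ of local alternatives. The constant $M\ge1$ below also bounds $d$, $k$, $|\mathcal Y|$ and the diameters of $\Theta_\delta$ and $\mathcal H$.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $A$ and $x$:

(i) $\nu^*_\delta(A|x)$ and $\mu_{\delta,0}(A|x)$ are differentiable in $\delta$, with $M$-Lipschitz gradients;

(ii) $\nu^*_\delta(A|x)$ and $\mu_{\delta,h}(A|x)$ are $M$-Lipschitz in their subscripts, and $\mu_{\delta,h}(A|x)-\mu_{\delta,0}(A|x)$ is $M\|h\|$-Lipschitz in $\delta$;

(iii) $q(y)\ge1/M$ for all $y$, all $\delta$ and all $q\in\mathfrak q_\delta(x)$.
\end{assumption}

\begin{assumption}[Contact and separation]\label{as:sep}
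(i) $\mathfrak q_\delta(x)\cap\mathfrak r_{\delta,0}(x)\neq\emptyset$ for all $\delta$ and $x$;

(ii) $D_n(\td;\delta,h)\ge(\|\td-\delta\|+\|h\|)/M-M/n$ for all $\td,\delta\in\Theta_\delta$ and $h\in\mathcal H$;

(iii) $|H|\le n^M$, and $1/M\le\sqrt n\|h\|\le M$ for all $h\in H$.
\end{assumption}

Assumption \ref{as:sep}(i) says that the target family starts at the null. Part (ii) replaces the usual conditions of identification and nonsingular information. It identifies $\delta$ only at laws where the null meets the target, and allows partial identification at the other null laws. Neither assumption mentions completeness.

We say that a model and target are \emph{regular} if the following holds for some $M$ and $C$ independent of $n$. Assumptions \ref{as:smooth} and \ref{as:sep}(i) hold, and i.i.d.\ covariates satisfy Assumption \ref{as:sep}(ii) with probability at least $1-Ce^{-n/C}$. Let $e_1$ be the first unit vector.

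\begin{proposition}\label{prop:examples}
The following cases are regular. In (a) and (b), the constants are uniform over bounded sets of $\beta_0$.

(a) Example \ref{ex:game}, with the target $\theta=(\beta_0+h,\delta)$, $h\in[-1,0]^2$.

(b) Example \ref{ex:probit}, with the target $\theta=(3\beta_0+h,\ \delta-3\beta_0e_1)$, $h\in[0,1]$.

(c) The null is complete and identifies $\delta$. Its density $q_\delta$ is bounded away from zero and has a bounded Lipschitz gradient in $\delta$, uniformly in $(y,x)$. The score $\dot\ell_\beta$ has conditional mean zero and is uniformly bounded and Lipschitz in $\delta$. The information matrix of $(\dot\ell_\beta,\dot\ell_\delta)$ is nonsingular for each $\delta$. The target is the density $q_\delta(1+h'\dot\ell_\beta)$, with $h$ in a small ball.

(d) The covariates have finite support, $\beta$ is scalar, $\nu_\theta$ is twice continuously differentiable in $\theta$, and $\nu_\theta(\{y\}|x)>0$. At interior points $\theta^\circ$ and $(\beta_0,\delta^\circ)$, the inequalities $\nu_{\theta^\circ}(A|x)\le\nu^*_{\delta^\circ}(A|x)$, $\emptyset\ne A\ne\mathcal Y$, all hold, and exactly $d+1$ of them bind. The gradients of the binding left sides are linearly independent, and those of the right sides positively span $\mathbb R^d$. The target is the $\theta$ near $\theta^\circ$ at which these $d+1$ inequalities, evaluated at $\delta$, are each violated by $h$. Here $\Theta_\delta$ is a small ball around $\delta^\circ$ and $h\ge0$ is small.
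\end{proposition}

\subsection{Score Tests}
For a function $f$ on $\mathcal Y$, let $\overline f(K)=\max_{y\in K}f(y)$ and $\underline f(K)=\min_{y\in K}f(y)$. Fix $n^{-1/2}$-nets of $\Theta_\delta$ and $\mathcal H$ of minimal cardinality, and let $[\delta]$ be a net point nearest to $\delta$. The score statistic is
\begin{align}
S_\delta=\max_{h\in H}\frac1{\sqrt n}\sum_{i=1}^n\Big(u_i^{[\delta],h}(Y_i)-\sum_Km_\delta(K|x_i)\,\overline u_i^{[\delta],h}(K)\Big).
\end{align}
Let $S^*_\delta$ be the same expression with $\overline u_i^{[\delta],h}(K_i)$ in place of $u_i^{[\delta],h}(Y_i)$, where the $K_i\sim m_\delta(\cdot|x_i)$ are independent. Its law is known and can be simulated. Let $c_\delta$ be its $1-\alpha+\alpha/n$ quantile.

We also need two measures of fit. For each triple $(\td,\delta,h)$ of net points, choose sets $(A_1,\dots,A_n)$ that attain \eqref{eq:D} at $x_1,\dots,x_n$. Let $\mathcal A$ be the collection of these sequences, and define
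\begin{align*}
T_\delta&=\max_{\mathcal A}\frac1{\sqrt n}\sum_{i=1}^n\big(1\{Y_i\in A_i\}-\nu^*_\delta(A_i|x_i)\big),\\
\tilde T_{\delta,h}&=\max_{\mathcal A}\frac1{\sqrt n}\sum_{i=1}^n\big(\mu_{\delta,h}(A_i|x_i)-1\{Y_i\in A_i\}\big).
\end{align*}
They measure lack of fit to the null and to the target. With $\kappa=1+\ln(n|\mathcal A|/\alpha)$, our test is
\begin{align}
\phi_n=\min_{\delta\in\Theta_\delta}\phi(\delta),\qquad \phi(\delta)=1\{S_\delta>c_\delta\ \text{ or }\ T_\delta>\kappa\}.
\end{align}
Given any estimator $\hat\delta_n\in\Theta_\delta$, the plug-in version is
\begin{align}
\hat\phi_n=\begin{cases}\phi(\hat\delta_n)&\text{if }\tilde T_{\hat\delta_n,0}\le\sqrt\kappa,\\ \phi_n&\text{otherwise.}\end{cases}\label{eq:plug}
\end{align}
Clearly $\hat\phi_n\ge\phi_n$. In the first case of \eqref{eq:plug}, the scores and the critical value are computed at one nuisance value only. Under $\mathcal R^n_{\delta,h}$ with $h\in H\cup\{0\}$, Lemma \ref{lem:fit}(a) and Assumption \ref{as:smooth}(ii) show that this case has probability tending to one if $\hat\delta_n$ minimizes $\tilde T_{\cdot,0}$ or is $\sqrt n$-consistent.

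\subsection{Finite-Sample and Asymptotic Properties}
Let $\Theta^\circ_\delta$ be the set of points at distance at least $1/M$ from the complement of $\Theta_\delta$, and put
\[
\varepsilon_n=n^{-1/4}(\ln n)^2.
\]
In this subsection $n\ge2$, and $C$ depends only on $M$ and $\alpha$. The following theorem is our main result. Its proof is in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:size}
(i) Without any further assumption, $E_P[\phi_n]\le\alpha$ for all $\delta\in\Theta_\delta$ and $P\in\mathcal P^n_\delta$.

(ii) Let Assumptions \ref{as:smooth} and \ref{as:sep} hold. For every $\delta\in\Theta^\circ_\delta$ and every estimator $\hat\delta_n$,
\begin{align}
\alpha-C\varepsilon_n\ \le\ \sup_{P\in\mathcal P^n_\delta}E_P[\phi_n]\ \le\ \sup_{P\in\mathcal P^n_\delta}E_P[\hat\phi_n]\ \le\ \alpha+C\varepsilon_n.
\end{align}
\end{theorem}

Two facts drive part (ii). The first-order condition for $\delta^*$ in \eqref{eq:lfp} makes the largest null mean of the score locally flat in $\delta$. The second fact concerns the gap
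\begin{align}
g_\delta(A|x)=\nu^*_\delta(A|x)-\mu_{\delta,0}(A|x),\label{eq:gap}
\end{align}
which is nonnegative for all $\delta$ by Assumption \ref{as:sep}(i). On the level sets of the score it is $O(n^{-1/2})$, so its gradient there is $O(n^{-1/4})$. Moving $\delta$ by $n^{-1/2}$ therefore changes the relevant gaps by much less than the sampling error.

The next theorem shows that size control costs no power to first order.

\begin{theorem}\label{thm:power}
Let Assumptions \ref{as:smooth} and \ref{as:sep} hold, with $|H|\le M$, and let $\delta\in\Theta^\circ_\delta$ and $h\in H$.

(i) Every level-$\alpha$ test $\psi$ of $H_0$ satisfies
\[
\inf_{P\in\mathcal R^n_{\delta,h}}E_P[\psi]\le\Phi(\rho_{\delta,h}-z_\alpha)+Cn^{-1/2}.
\]
This holds even if the level is imposed only on null laws with independent outcomes.

(ii) The test $\phi_n$, and hence $\hat\phi_n$, satisfies
\[
\inf_{P\in\mathcal R^n_{\delta,h}}E_P[\phi_n]\ge\Phi(\rho_{\delta,h}-z_{\alpha/|H|})-C\varepsilon_n.
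\]

(iii) If $\tilde h\in\mathcal H$ and $\|\tilde h\|>Cn^{-1/2}\ln n$, then $E_P[\phi_n]\ge1-1/n$ for all $P\in\mathcal R^n_{\delta,\tilde h}$.
\end{theorem}

When $H=\{h\}$, the bounds in (i) and (ii) agree, so one test is nearly maximin for all $\delta\in\Theta_\delta^\circ$ at once. The limit of the power is nontrivial, since $1/C\le\rho_{\delta,h}\le C$ for large $n$ by Lemma \ref{lem:lfp}.

We now return to CK's setting. At a complete null, $\mathcal P^n_\delta$ is a single law. Theorem \ref{thm:size} then gives the conclusion of their Theorem 3.1 for our tests, uniformly in $\delta$ and with a rate. The score becomes the orthogonalized version of $\dot\ell_\beta$.

\begin{proposition}\label{prop:efficient}
Consider case (c) of Proposition \ref{prop:examples}, and let Assumption \ref{as:sep} hold. Uniformly in $i$, $\delta\in\Theta^\circ_\delta$ and $h\in H$,
\[
s_i^{\delta,h}=\sqrt n\,h'\big(\dot\ell_\beta-I_{\beta\delta}I_{\delta\delta}^{-1}\dot\ell_\delta\big)(\cdot|x_i)+O(n^{-1/2}),
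\]
where $I_{\beta\delta}$ and $I_{\delta\delta}$ are blocks of the conditional information at $\delta$, averaged over $x_1,\dots,x_n$.
\end{proposition}

\subsection{Inference on Parameters}
Since $\beta_0$ is now arbitrary, the test can be inverted. Let $CS_n$ be the set of values of $\beta$ that $\phi_n$ does not reject. Under the conditions of Theorem \ref{thm:size},
\[
1-\alpha\ \le\inf_{P\in\mathcal P^n_{(\beta,\delta)}}P(\beta\in CS_n)\ \le\ 1-\alpha+C\varepsilon_n.
\]
In Examples \ref{ex:game} and \ref{ex:probit}, one constant serves for all $\beta$ in a bounded set, including the complete model. No preliminary choice between a complete and an incomplete model is needed. After relabeling the parameters, the lower bound applies to any subvector of $\theta$.

\section{Concluding Remarks}
A score test with nuisance parameters can have finite-sample level and asymptotically exact size without completeness under the null. The exactness result has some limits. It uses more smoothness than CK's differentiability in quadratic mean, and it excludes nuisance values on the boundary. The separation condition must be checked model by model, and we have not checked it for CK's triangular and panel examples. We do not claim that the rate $\varepsilon_n$ is optimal. Finally, $\mathcal A$ can be large when $d$ is large, although the proofs apply to any smaller collection for which Lemma \ref{lem:fit}(b) holds.

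\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andrews, D. W. K. (2017): ``Identification-Robust Subvector Inference,'' Cowles Foundation Discussion Paper 2105.

Artstein, Z. (1983): ``Distributions of Random Sets and Random Selections,'' \emph{Israel Journal of Mathematics}, 46, 313--324.

Berger, R. L. and D. D. Boos (1994): ``P Values Maximized over a Confidence Set for the Nuisance Parameter,'' \emph{Journal of the American Statistical Association}, 89, 1012--1016.

Bresnahan, T. F. and P. C. Reiss (1991): ``Empirical Models of Discrete Games,'' \emph{Journal of Econometrics}, 48, 57--81.

Bugni, F. A., I. A. Canay and X. Shi (2017): ``Inference for Subvectors and Other Functions of Partially Identified Parameters in Moment Inequality Models,'' \emph{Quantitative Economics}, 8, 1--38.

Chaudhuri, S. and E. Zivot (2011): ``A New Method of Projection-Based Inference in GMM with Weakly Identified Nuisance Parameters,'' \emph{Journal of Econometrics}, 164, 239--251.

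Chen, S. and H. Kaido (2022): ``Robust Tests of Model Incompleteness in the Presence of Nuisance Parameters,'' arXiv:2208.11281.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2022): ``Improved Central Limit Theorem and Bootstrap Approximations in High Dimensions,'' \emph{Annals of Statistics}, 50, 2562--2586.

Epstein, L. G., H. Kaido and K. Seo (2016): ``Robust Confidence Regions for Incomplete Models,'' \emph{Econometrica}, 84, 1799--1838.

Frank, A. (1982): ``An Algorithm for Submodular Functions on Graphs,'' \emph{Annals of Discrete Mathematics}, 16, 97--120.

Glaeser, G. (1963): ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Annales de l'Institut Fourier}, 13, 203--210.

Huber, P. J. and V. Strassen (1973): ``Minimax Tests and the Neyman--Pearson Lemma for Capacities,'' \emph{Annals of Statistics}, 1, 251--263.

Kaido, H., F. Molinari and J. Stoye (2019): ``Confidence Intervals for Projections of Partially Identified Parameters,'' \emph{Econometrica}, 87, 1397--1432.

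Kaido, H. and Y. Zhang (2019): ``Robust Likelihood Ratio Tests for Incomplete Economic Models,'' arXiv:1910.04610.

Kaido, H. and Y. Zhang (2025): ``Universal Inference for Incomplete Discrete Choice Models,'' arXiv:2501.17973v1.

Li, L. and M. Henry (2022): ``Finite-Sample Inference in Partially Identified and Incomplete Models,'' arXiv:2204.00473, revised 2026.

Manski, C. F. and E. Tamer (2002): ``Inference on Regressions with Interval Data on a Regressor or Outcome,'' \emph{Econometrica}, 70, 519--546.

Nazarov, F. (2003): ``On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 169--187.

Newey, W. K. (1994): ``The Asymptotic Variance of Semiparametric Estimators,'' \emph{Econometrica}, 62, 1349--1382.

Neyman, J. (1959): ``Optimal Asymptotic Tests of Composite Statistical Hypotheses,'' in \emph{Probability and Statistics}, ed.\ U. Grenander, Wiley, 213--234.

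Rieder, H. (2014): ``Neighborhoods as Nuisance Parameters? Robustness vs.\ Semiparametrics,'' arXiv:1412.1711.

Yatracos, Y. G. (1985): ``Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy,'' \emph{Annals of Statistics}, 13, 768--774.
\par}

\appendix

\section{Notation and Preliminaries}
Positive constants $C,c$ and those implicit in $O(\cdot)$ may change from line to line. In the proofs of the theorems and of Lemmas \ref{lem:lfp}--\ref{lem:fit} they depend only on $(M,\alpha)$. Elsewhere they may depend on the model. ``Large $n$'' means $n\ge C$. For smaller $n$, the error bounds in the theorems hold after enlarging $C$.

\subsection{Capacity functionals}
By M\"obius inversion, each mass $m(K|x)$ is a fixed linear combination of values of the containment functional. The masses therefore inherit the smoothness in Assumption \ref{as:smooth}. In particular, if a selection is held fixed while the index of the null or the target moves by $t$, the density it generates moves by at most $Ct$.

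For an array $f=(f_1,\dots,f_n)$ of functions on $\mathcal Y$, let $\|f\|^2=n^{-1}\sum_i\sum_yf_i(y)^2$. Let $\up_\delta f$ be the mean of $n^{-1}\sum_i\overline f_i(K_i)$ under the null model at $\delta$. Let $\lo_{\delta,h}f$ be the mean of $n^{-1}\sum_i\underline f_i(K_i)$ under the target at $(\delta,h)$. The \emph{level sets} of $f_i$ are the sets $\{f_i>t\}$.

All arrays used below are bounded by a common constant $L$. For set functions $\xi=(\xi_1,\dots,\xi_n)$, put
\[
J(\xi,f)=\frac1n\sum_i\int_{-L}^L\xi_i(\{f_i>t\})\,dt .
\]
Evaluating the $i$th functional at $x_i$, and letting $q=(q_i)$ be any densities, we have
\begin{align}
\up_\delta f=J(\nu^*_\delta,f)-L,\qquad\lo_{\delta,h}f=J(\mu_{\delta,h},f)-L,\qquad\frac1n\sum_iE_{q_i}f_i=J(q,f)-L.\label{eq:layer}
\end{align}
The sets $\{f_i>t\}$ and $\{\tilde f_i>t\}$ differ only if $t$ lies between $f_i(y)$ and $\tilde f_i(y)$ for some $y$. Hence, if $|\xi_i|\le b$ on the level sets of $f_i$ and $\tilde f_i$ for each $i$,
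\begin{align}
|J(\xi,f)-J(\xi,\tilde f)|\le\frac{2b}n\sum_i\sum_y|f_i(y)-\tilde f_i(y)|\le Cb\|f-\tilde f\|.\label{eq:level}
\end{align}

\subsection{Probability inequalities}
Let $a_n=n^{-1/4}\ln n$, $b_n=a_n\sqrt{\ln n}$ and $\G\zeta=n^{-1/2}\sum_i(\zeta_i-E\zeta_i)$. Consider at most $n^C$ sequences $(\zeta_{ij})_{i\le n}$, each consisting of independent variables bounded by $C$. If $n^{-1}\sum_iE\zeta_{ij}^2\le Ca_n^2$ for every $j$, Bernstein's inequality and a union bound give, for a suitable $C'$,
\begin{align}
P\big(\max_j|\G\zeta_j|>C'b_n\big)\le1/n.\label{eq:bern}
\end{align}

Suppose instead that the vectors $(\zeta_{ij})_j$ are independent over $i$, and that each $\G\zeta_j$ has variance in $[1/2,2]$. By Theorem 2.1 of Chernozhukov et al.\ (2022), the distribution function of $\max_j\G\zeta_j$ is uniformly within $Cn^{-1/4}(\ln n)^{5/4}$ of that of the maximum of a centered Gaussian vector with the same covariance. By the inequality of Nazarov (2003), this Gaussian maximum falls in any interval of length $b$ with probability at most $Cb\sqrt{\ln n}$. Thus, for every interval $\mathcal I$ of length $O(b_n)$,
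\begin{align}
P\big(\max_j\G\zeta_j\in\mathcal I\big)=O(\varepsilon_n).\label{eq:anti}
\end{align}

\section{Details on the Examples}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The null is complete with $q(1)=\Phi(\delta)$. For $\beta>0$ this value lies outside \eqref{eq:probit} at $b=2$, so CK's Assumption 1 holds. Their least favorable density is the nearest endpoint of \eqref{eq:probit}, namely $q_\theta(1|b)=\Phi(\delta+\beta b)$. This is a smooth probit model with a bounded covariate, compact $\Theta_\delta$ and fixed $F$. It identifies $\delta$ and has positive information for each parameter, so their Assumptions 2--6 hold.

The restricted maximum likelihood estimator solves $\Phi(\hat\delta_n)=\bar Y$ with probability tending to one. The score at that point is a positive multiple of $B_i(Y_i-\bar Y)$. For $\alpha<1/2$ their critical value is $z_\alpha^2$, so their test rejects exactly when
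\[
\frac{\sum_iB_i(Y_i-\bar Y)}{\big(\sum_iB_i^2(Y_i-\bar Y)^2\big)^{1/2}}>z_\alpha .
\]
Under the null, $Y$ is independent of $B$. The ratio therefore converges in law to a centered normal with variance $\mathrm{Var}(B)/E[B^2]=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Write $\Delta=\|\td-\delta\|+\|h\|$. Given Assumptions \ref{as:smooth} and \ref{as:sep}(i), it suffices to show
\begin{align}
E[D(\td;\delta,h|X)]\ge c\Delta.\label{eq:pop}
\end{align}
Indeed, $0\le D\le M\Delta$, so Hoeffding's inequality gives $P(D_n<c\Delta/2)\le e^{-n/C}$ at each $(\td,\delta,h)$. Take a union bound over a $1/n$-net and use the Lipschitz property of $D$. Then $D_n\ge c\Delta/2-C/n$ everywhere, with probability at least $1-Ce^{-n/C}$.

(a) The masses are polynomials in $\Phi(x^{(j)\prime}\delta^{(j)})$ and $\Phi(x^{(j)\prime}\delta^{(j)}+\beta^{(j)})$, and each singleton has mass bounded away from zero. This gives Assumption \ref{as:smooth}, and contact is immediate. The probabilities of $(0,0)$ and $(1,1)$ do not depend on the selection. Taking $A$ to be either singleton or its complement shows that $D$ is at least the absolute difference of its probabilities under the two models. The outcome $(0,0)$ gives $E[D]\ge c\|\td-\delta\|$. The outcome $(1,1)$ has probability $\prod_j\Phi(x^{(j)\prime}\delta^{(j)}+\beta^{(j)})$. Since $h\le0$, it gives $E[D]\ge c\|h\|-C\|\td-\delta\|$. Together these imply \eqref{eq:pop}.

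In CK's simulations the covariates are independent random signs. Then $E[\pi_\delta(X)|X^{(j)}=1]=\Phi(-\delta^{(j)})/2$, which verifies the condition stated in Example \ref{ex:game}.

(b) Assumption \ref{as:smooth} follows from \eqref{eq:probit}. Put $a=w'\delta$ and $t=w'(\td-\delta)$. The ranges of $\Phi^{-1}(q(1))-a$ are
\[
\begin{array}{c|cc}
&b=0&b=2\\\hline
\text{null at }\td&[t,\ t+\beta_0]&[t+2\beta_0,\ t+3\beta_0]\\
\text{target}&[-3\beta_0,\ h]&[3\beta_0+2h,\ 6\beta_0+3h]
\end{array}
\]
They meet when $t=h=0$, which is contact. Moreover, $D\ge c(t-h)_+$ at $b=0$ and $D\ge c(2h-t)_+$ at $b=2$. We have
\[
(t-h)_++(2h-t)_+\ge\max(h,|t|-h)\ge(|t|+h)/3 .
\]
Hence $E[D]\ge c(E|W'(\td-\delta)|+h)$. This implies \eqref{eq:pop}, because $W$ is bounded and $E[WW']$ is nonsingular.

(c) Assumptions \ref{as:smooth} and \ref{as:sep}(i) are immediate, and $D$ is the total variation distance. By Taylor expansion,
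\[
E[D]\ge\tfrac12E|h'\dot\ell_\beta-(\td-\delta)'\dot\ell_\delta|-C\|\td-\delta\|^2 .
\]
The scores are bounded, and the information is uniformly nonsingular by compactness. The first term is thus at least $c\Delta$, which gives \eqref{eq:pop} when $\|\td-\delta\|$ is below a small constant. For the remaining pairs, identification and compactness give $E[D]\ge c-C\|h\|$. This suffices when $\mathcal H$ is small.

(d) Let $(A_j,x_j)$ index the binding inequalities. By the implicit function theorem, the equations $\nu_\theta(A_j|x_j)=\nu^*_\delta(A_j|x_j)+h$ have a twice continuously differentiable local solution $\theta(\delta,h)$. Assumption \ref{as:smooth} follows. The other inequalities remain slack, so $\mu_{\delta,0}\le\nu^*_\delta$.

The separation theorem of Frank (1982) states that if a supermodular set function lies below a submodular one and both vanish at $\emptyset$, then an additive set function lies between them. Containment functionals are supermodular and capacity functionals are submodular. With \eqref{eq:core}, this gives contact. Finally,
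\[
E[D]\ge c\max_j\big[\nu^*_\delta(A_j|x_j)-\nu^*_{\td}(A_j|x_j)+h\big],
\]
and positive spanning bounds the right side below by $c\Delta$ on a small ball.
\end{proof}

\section{Lemmas and Proofs}\label{app:proofs}
Section \ref{app:score} proves orthogonality and stability of the score. Section \ref{app:fit} treats the measures of fit, and Sections \ref{app:size} and \ref{app:power} prove the theorems. Assumptions \ref{as:smooth} and \ref{as:sep} are in force, except in Lemma \ref{lem:fit}(a) and Theorem \ref{thm:size}(i).

\subsection{Least favorable scores}\label{app:score}
Call $\delta$ \emph{interior} if its distance from the complement of $\Theta_\delta$ is at least $1/(2M)$. In Definition \ref{def:score}, write $s=s^{\delta,h}$ and $\rho=\rho_{\delta,h}$. Then
\begin{align}
r_i=p_i\Big(1+\frac{s_i}{2\sqrt n}\Big),\quad q_i=p_i\Big(1-\frac{s_i}{2\sqrt n}\Big),\quad E_{p_i}s_i=0,\quad\frac1n\sum_iE_{p_i}s_i^2=\rho^2,\label{eq:basic}
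\end{align}
and $p_i\ge1/(2M)$.

\begin{lemma}\label{lem:lfp}
Let $\delta$ be interior, $h\in H$ and $n$ large.

(a) $\|\delta^*-\delta\|\le Cn^{-1/2}$, $c\le\rho\le C$, and $|s_i|\le C$ for all $i$.

(b) The density $q_i$ is generated by a selection $\eta_i$ such that $\eta_{i,K}$ is supported on the maximizers of $s_i$ in $K$, for every $K$. The density $r_i$ is generated by a selection supported on the minimizers.

(c) The gradient of $\td\mapsto\up_{\td}s$ at $\delta^*$ is $O(n^{-1/2})$. For all $\td\in\Theta_\delta$,
\[
|\up_{\td}s-\up_{\delta^*}s|\le C(\|\td-\delta\|^2+1/n).
\]

(d) If $A$ is a level set of $s_i$ and $\|\td-\delta\|\le n^{-1/4}$, then the gap \eqref{eq:gap} satisfies
\[
0\le g_{\td}(A|x_i)\le Cn^{-1/2},\qquad|g_{\td}(A|x_i)-g_\delta(A|x_i)|\le Cn^{-1/4}\|\td-\delta\|.
\]
\end{lemma}

\begin{proof}
(a) Take a density in $\mathfrak q_\delta(x_i)\cap\mathfrak r_{\delta,0}(x_i)$ and hold fixed the two selections that generate it. For any $\td$, they generate a pair in $\mathfrak q_{\td}(x_i)\times\mathfrak r_{\delta,h}(x_i)$ for which the $i$th term of \eqref{eq:lfp} is at most
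\begin{align}
C(\|\td-\delta\|+\|h\|)^2.\label{eq:feas}
\end{align}
Choosing $\td=\delta$ gives $\rho\le C$. On the other hand, by \eqref{eq:core} and the Cauchy--Schwarz inequality,
\[
D_n(\delta^*;\delta,h)\le\frac1n\sum_i\sum_y|r_i(y)-q_i(y)|\le\frac\rho{\sqrt n}.
\]
Assumption \ref{as:sep} now gives $\|\delta^*-\delta\|\le Cn^{-1/2}$ and $\rho\ge c$. Given $\delta^*$, each pair $(q_i,r_i)$ minimizes its own term, which equals $E_{p_i}s_i^2/n$. By \eqref{eq:feas} with $\td=\delta^*$, we get $E_{p_i}s_i^2\le C$, and so $|s_i|\le C$.

(b) Let $w_i=s_i/(2\sqrt n)$, which takes values in $[-1,1]$. The derivatives of the objective with respect to $q_i(y)$ and $r_i(y)$ are $-2(2w_i+w_i^2)(y)$ and $2(2w_i-w_i^2)(y)$. Since the constraint sets are convex, $q_i$ maximizes the mean of $2w_i+w_i^2$ over $\mathfrak q_{\delta^*}(x_i)$, and $r_i$ minimizes the mean of $2w_i-w_i^2$ over $\mathfrak r_{\delta,h}(x_i)$. Both functions are strictly increasing in $s_i$. By \eqref{eq:core}, the generating selections have the stated supports on sets of positive mass. On the other sets we choose them so.

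(c) Hold $\eta_i$ and $r_i$ fixed and vary the null parameter. The objective has an interior minimum at $\delta^*$, so by (b)
\[
\frac1n\sum_i\sum_K\nabla m_{\delta^*}(K|x_i)\Big(\overline s_i(K)+\frac{\overline s_i(K)^2}{4\sqrt n}\Big)=0 .
\]
The gradient bound follows from (a). The gradient of $\up_{\td}s$ is $C$-Lipschitz, so Taylor's theorem and (a) give the second claim.

(d) By (b), $\nu^*_{\delta^*}(A|x_i)=q_i(A)$ and $\mu_{\delta,h}(A|x_i)=r_i(A)$. These differ by $O(n^{-1/2})$. With (a) and Assumption \ref{as:smooth}(ii), this gives $g_\delta(A|x_i)\le Cn^{-1/2}$. The gap is nonnegative on $\Theta_\delta$, so a step of length $n^{-1/4}$ against its gradient yields
\[
0\le g_\delta(A|x_i)-n^{-1/4}\|\nabla g_\delta(A|x_i)\|+Cn^{-1/2}.
\]
Hence $\|\nabla g_\delta(A|x_i)\|\le Cn^{-1/4}$. Both claims follow from Taylor's theorem.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
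Let $\delta_1,\delta_2$ be interior, with $\|\delta_1-\delta_2\|\le\tau$ and $n^{-1/2}\le\tau\le n^{-1/4}$. For $h\in H$ and large $n$,
\[
\|u^{\delta_1,h}-u^{\delta_2,h}\|\le Cn^{1/4}\tau .
\]
\end{lemma}

\begin{proof}
For $j=1,2$, denote the objects of Definition \ref{def:score} at $(\delta_j,h)$ by $\delta_j^*,q^{(j)},r^{(j)},p^{(j)},s^{(j)}$ and $\rho_j$. Put $\langle f,\tilde f\rangle_j=n^{-1}\sum_iE_{p_i^{(j)}}[f_i\tilde f_i]$ and $e=s^{(1)}-s^{(2)}$.

\emph{Step 1: the two inner products nearly agree on the scores.} Let $f,\tilde f\in\{s^{(1)},s^{(2)}\}$, and let $A$ be a level set of $f_i$. By Lemma \ref{lem:lfp}(a) and (d), for $j=1,2$,
\[
q_i^{(j)}(A)\ge r_i^{(j)}(A)-Cn^{-1/2}\ge\mu_{\delta_j,0}(A|x_i)-Cn^{-1/2}\ge\nu^*_{\delta_j^*}(A|x_i)-Cn^{-1/2}.
\]
Realize $Y\sim q_i^{(j)}$ as an element of $K\sim m_{\delta_j^*}(\cdot|x_i)$. Integrating over the level sets shows that the nonnegative variable $\overline f_i(K)-f_i(Y)$ has mean $O(n^{-1/2})$. The same holds for $\tilde f$. Since the scores are bounded,
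\[
E_{p_i^{(j)}}[f_i\tilde f_i]=\sum_Km_{\delta_j^*}(K|x_i)\,\overline f_i(K)\overline{\tilde f}_i(K)+O(n^{-1/2}).
\]
As $\|\delta_1^*-\delta_2^*\|\le C\tau$, we conclude that
\begin{align}
|\langle f,\tilde f\rangle_1-\langle f,\tilde f\rangle_2|\le C\tau.\label{eq:metric}
\end{align}

\emph{Step 2: a variational inequality.} Let $\Lambda_j(f)=\sqrt n(\lo_{\delta_j,h}f-\up_{\delta_j^*}f)$. For every array $f$,
\[
\Lambda_j(f)\le\frac1{\sqrt n}\sum_i\big(E_{r_i^{(j)}}f_i-E_{q_i^{(j)}}f_i\big)=\langle s^{(j)},f\rangle_j,
\]
with equality at $f=s^{(j)}$ by Lemma \ref{lem:lfp}(b). Therefore
\[
\langle s^{(1)},e\rangle_1\le\Lambda_1(s^{(1)})-\Lambda_1(s^{(2)}),\qquad-\langle s^{(2)},e\rangle_2\le\Lambda_2(s^{(2)})-\Lambda_2(s^{(1)}).
\]
Adding these and using \eqref{eq:metric} gives
\begin{align}
c\|e\|^2\le\langle e,e\rangle_1\le(\Lambda_1-\Lambda_2)(s^{(1)})-(\Lambda_1-\Lambda_2)(s^{(2)})+C\tau.\label{eq:vi}
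\end{align}

\emph{Step 3: bounding the right side.} Let $f\in\{s^{(1)},s^{(2)}\}$. By Lemma \ref{lem:lfp}(c), replacing $\delta_j^*$ by $\delta_j$ changes $\Lambda_j(f)$ by $O(\sqrt n\tau^2)$. By Assumption \ref{as:smooth}(ii), replacing $h$ by 0 changes the difference $(\Lambda_1-\Lambda_2)(f)$ by $O(\tau)$. Since $\tau\le\sqrt n\tau^2$, \eqref{eq:layer} gives
\[
(\Lambda_1-\Lambda_2)(f)=J\big(\sqrt n(g_{\delta_2}-g_{\delta_1}),f\big)+O(\sqrt n\tau^2).
\]
By Lemma \ref{lem:lfp}(d), this set function is $O(n^{1/4}\tau)$ on the level sets of both scores. Applying \eqref{eq:level} in \eqref{eq:vi} yields
\[
\|e\|^2\le Cn^{1/4}\tau\|e\|+C\sqrt n\tau^2,
\]
so $\|e\|\le Cn^{1/4}\tau$. Finally, $|\rho_1^2-\rho_2^2|\le C(\|e\|+\tau)$ by \eqref{eq:metric}, and $\rho_j\ge c$. The bound therefore carries over to the normalized scores.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:efficient}]
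Let $t=\sqrt n(\delta^*-\delta)$, which is bounded by Lemma \ref{lem:lfp}(a). Taylor expansion of $q_{\delta^*}$ gives $s_i=\sqrt nh'\dot\ell_\beta-t'\dot\ell_\delta+O(n^{-1/2})$. The gradient bound in Lemma \ref{lem:lfp}(c) then reads
\[
I_{\delta\beta}\sqrt nh-I_{\delta\delta}t=O(n^{-1/2}).
\]
For a unit vector $v$, apply Assumption \ref{as:sep}(ii) to $D_n(\delta+v/\sqrt n;\delta,0)$ and expand. This shows that the average conditional mean of $|v'\dot\ell_\delta|$ is at least $c$ for large $n$. Hence $I_{\delta\delta}^{-1}$ is bounded, and solving for $t$ proves the claim.
\end{proof}

\subsection{Localizing the nuisance parameter}\label{app:fit}
The nets have at most $n^C$ points, so $\ln n\le\kappa\le C\ln n$.

\begin{lemma}\label{lem:fit}
(a) For $t>0$, we have $P(T_\delta>t)\le|\mathcal A|e^{-2t^2}$ if $P\in\mathcal P^n_\delta$, and $P(\tilde T_{\delta,h}>t)\le|\mathcal A|e^{-2t^2}$ if $P\in\mathcal R^n_{\delta,h}$. The bound is at most $\alpha/n$ when $t\ge\sqrt{\kappa/2}$.

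(b) For all data and all $(\td,\delta,h)$,
\[
\sqrt n(\|\td-\delta\|+\|h\|)\le M(T_{\td}+\tilde T_{\delta,h})+C.
\]
\end{lemma}

\begin{proof}
(a) We have $1\{K_i\subseteq A_i\}\le1\{Y_i\in A_i\}\le1\{K_i\cap A_i\ne\emptyset\}$. The outer variables are independent over $i$, and their means are the containment and capacity functionals. Apply Hoeffding's inequality and a union bound.

(b) Evaluate both maxima at the member of $\mathcal A$ that corresponds to the net points nearest to $(\td,\delta,h)$. The indicators cancel. By Assumption \ref{as:smooth}(ii), $T_{\td}+\tilde T_{\delta,h}\ge\sqrt nD_n(\td;\delta,h)-C$. Now use Assumption \ref{as:sep}(ii).
\end{proof}

By part (b), we can fix $\tau_n=C_1n^{-1/2}\ln n$, with $C_1\ge1$, so that
\begin{align}
T_{\td}\le\kappa\ \text{ and }\ \tilde T_{\delta,h}\le\kappa\quad\Longrightarrow\quad\|\td-\delta\|+\|h\|\le\tau_n.\label{eq:local}
\end{align}

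\subsection{Size of the score test}\label{app:size}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(i) Let $P\in\mathcal P^n_\delta$. Since $Y_i\in K_i$, we have $S_\delta\le S^*_\delta$. By Lemma \ref{lem:fit}(a),
\[
E_P[\phi_n]\le P(S^*_\delta>c_\delta)+P(T_\delta>\kappa)\le(\alpha-\alpha/n)+\alpha/n=\alpha.
\]

(ii) Denote the true value by $\delta_0\in\Theta^\circ_\delta$, let $n$ be large, and put $\mathbb B=\{\delta:\|\delta-\delta_0\|\le\tau_n\}$. For $\delta\in\mathbb B$ and $h\in H$, write $u^h=u^{\delta_0,h}$ and $v^{\delta,h}=u^{[\delta],h}$. There are at most $n^C$ such arrays. Lemmas \ref{lem:stable} and \ref{lem:lfp} give
\begin{gather}
\|v^{\delta,h}-u^h\|\le Ca_n,\qquad\sqrt n\,|\up_\delta v^{\delta,h}-\up_{\delta_0}v^{\delta,h}|\le Ca_n^2,\label{eq:close}\\
g_{\delta_0}(A|x_i)\le Cn^{-1/2}\quad\text{for all level sets $A$ of $u_i^h$ and $v_i^{\delta,h}$.}\label{eq:tight}
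\end{gather}
Let $K_i$ be the predicted sets at $\delta_0$, and define $Z^h=\G\overline u^h(K)$ and $Z=\max_{h\in H}Z^h$. By \eqref{eq:basic} and Lemma \ref{lem:lfp}(a) and (b), each $Z^h$ has variance $1+O(n^{-1/2})$. Hence \eqref{eq:anti} applies to $Z$.

\emph{Step 1: critical values.} Fix $\delta\in\mathbb B$. Couple the predicted sets at $\delta$ with the $K_i$, independently over $i$, so that each pair differs with probability at most $C\tau_n\le Ca_n^2$. By \eqref{eq:close} and \eqref{eq:bern}, $P(|S^*_\delta-Z|>Cb_n)\le1/n$. By the definition of a quantile,
\[
P(S^*_\delta>c_\delta)\le\alpha-\alpha/n\le P(S^*_\delta\ge c_\delta).
\]
With \eqref{eq:anti}, it follows that $P(Z>t)=\alpha+O(\varepsilon_n)$ whenever $t=c_\delta+O(b_n)$, uniformly over $\mathbb B$. Let $c_-$ and $c_+$ be the infimum and supremum of $c_\delta$ over $\mathbb B$. Each is within $b_n$ of some $c_\delta$, so
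\begin{align}
P(Z>t)=\alpha+O(\varepsilon_n)\quad\text{whenever }t=c_\pm+O(b_n).\label{eq:crit}
\end{align}

\emph{Step 2: upper bound for $\hat\phi_n$.} Let $P\in\mathcal P^n_{\delta_0}$. By Lemma \ref{lem:fit}(a), \eqref{eq:close} and \eqref{eq:bern}, with probability at least $1-2/n$ we have $T_{\delta_0}\le\sqrt\kappa$ and
\[
S_\delta\le\max_{h\in H}\G\overline v^{\delta,h}(K)+Ca_n^2\le Z+Cb_n\quad\text{for all }\delta\in\mathbb B.
\]
Suppose that $\hat\phi_n=1$ on this event. By \eqref{eq:plug}, $\phi(\delta)=1$ for some $\delta$ that either equals $\delta_0$ or satisfies $\tilde T_{\delta,0}\le\sqrt\kappa$. In both cases, $\delta\in\mathbb B$ and $\sqrt n\|\delta-\delta_0\|\le C\sqrt\kappa$, by \eqref{eq:local} and Lemma \ref{lem:fit}(b). Therefore
\[
T_\delta\le T_{\delta_0}+M\sqrt n\|\delta-\delta_0\|\le C\sqrt\kappa<\kappa,
\]
and the rejection must come from $S_\delta>c_\delta\ge c_-$. By \eqref{eq:crit},
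\[
E_P[\hat\phi_n]\le P(Z>c_--Cb_n)+2/n\le\alpha+C\varepsilon_n.
\]

\emph{Step 3: lower bound for $\phi_n$.} We construct an unfavorable null law. For each $h\in H$, let $\eta_i^h$ be the null selection of Lemma \ref{lem:lfp}(b) at $(\delta_0,h)$. Given the $K_i$, draw $Y_i^h\sim\eta^h_{i,K_i}$ independently. Then $u_i^h(Y_i^h)=\overline u_i^h(K_i)$. Let $\hat h$ maximize $Z^h$, and take $Y^{\hat h}$ as the data. Its law belongs to $\mathcal P^n_{\delta_0}$.

For fixed $h$, the $Y_i^h$ are independent. By Lemma \ref{lem:lfp}(a), their densities $\tilde q_i^h$ are within $Cn^{-1/2}$ of the least favorable $q_i$, and hence of $r_i$. Thus, for all $A$,
\begin{align}
\mu_{\delta_0,0}(A|x_i)-Cn^{-1/2}\le\tilde q_i^h(A)\le\nu^*_{\delta_0}(A|x_i).\label{eq:sandwich}
\end{align}
By Hoeffding's inequality, the probability that $\tilde T_{\delta_0,0}>\kappa$ for at least one of the samples $Y^h$ is at most $|H||\mathcal A|e^{-2(\kappa-C)^2}\le1/n$. Outside this event, \eqref{eq:local} gives $\phi(\delta)=1$ for every $\delta\notin\mathbb B$.

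Now let $\delta\in\mathbb B$ and $\xi^h=\sqrt n(\tilde q^h-\nu^*_{\delta_0})$. By \eqref{eq:layer} and \eqref{eq:close},
\[
S_\delta(Y^h)\ge\G v^{\delta,h}(Y^h)+J(\xi^h,v^{\delta,h})-Ca_n^2 .
\]
By construction, $J(\xi^h,u^h)=0$. By \eqref{eq:tight} and \eqref{eq:sandwich}, $\xi^h$ is bounded on the level sets of $u^h$ and $v^{\delta,h}$. Hence \eqref{eq:level} gives $J(\xi^h,v^{\delta,h})=O(a_n)$. By \eqref{eq:bern}, with probability at least $1-1/n$, we have $\G v^{\delta,h}(Y^h)\ge Z^h-Cb_n$ for all $\delta\in\mathbb B$ and $h\in H$. Taking $h=\hat h$ gives $S_\delta\ge Z-Cb_n$ on $\mathbb B$. By \eqref{eq:crit},
\[
E[\phi_n]\ge P(Z>c_++Cb_n)-2/n\ge\alpha-C\varepsilon_n.\qedhere
\]
\end{proof}

\subsection{Power of the score test}\label{app:power}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Denote the given nuisance value by $\delta_0$. Let $\delta^*,q_i,r_i,s_i$ and $\rho$ refer to $(\delta_0,h)$, and keep the notation of the previous proof.

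(i) The product law $Q=\bigotimes_iq_i$ belongs to $\mathcal P^n_{\delta^*}$, and $R=\bigotimes_ir_i$ belongs to $\mathcal R^n_{\delta_0,h}$. By \eqref{eq:basic},
\[
\lambda=\ln\frac{dR}{dQ}=\frac1{\sqrt n}\sum_is_i(Y_i)+O(n^{-1/2}).
\]
The leading term has mean $-\rho^2/2$ under $Q$ and $\rho^2/2$ under $R$. Its variance is $\rho^2+O(n^{-1/2})$ under both. Let $t=\rho z_\alpha-\rho^2/2$. The Berry--Esseen theorem gives
\[
Q(\lambda>t)=\alpha+O(n^{-1/2}),\qquad R(\lambda>t)=\Phi(\rho-z_\alpha)+O(n^{-1/2}).
\]
The claim follows from $E_Q[\psi]\le\alpha$ and the Neyman--Pearson inequality
\[
E_R[\psi]-e^tE_Q[\psi]\le R(\lambda>t)-e^tQ(\lambda>t).
\]

(ii) By \eqref{eq:crit}, a union bound and the Berry--Esseen theorem, $\alpha-C\varepsilon_n\le|H|(1-\Phi(c_+))+Cn^{-1/2}$. Since $|H|\le M$, this gives
\begin{align}
c_+\le z_{\alpha/|H|}+C\varepsilon_n.\label{eq:cplus}
\end{align}
Let $P\in\mathcal R^n_{\delta_0,h}$, and now let $K_i$ be the predicted sets of the target. By Lemma \ref{lem:fit}(a) and \eqref{eq:local}, with probability at least $1-1/n$ we have $\phi(\delta)=1$ for all $\delta\notin\mathbb B$. For $\delta\in\mathbb B$, put $\xi=\sqrt n(\mu_{\delta_0,h}-\nu^*_{\delta_0})$. Since $Y_i\in K_i$, \eqref{eq:layer} and \eqref{eq:close} give
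\[
S_\delta\ge\G\underline v^{\delta,h}(K)+J(\xi,v^{\delta,h})-Ca_n^2 .
\]
By \eqref{eq:tight} and $\sqrt n\|h\|\le M$, the set function $\xi$ is bounded on the level sets of $u^h$ and $v^{\delta,h}$. Hence \eqref{eq:level} and Lemma \ref{lem:lfp}(b) and (c) yield
\[
J(\xi,v^{\delta,h})=J(\xi,u^h)+O(a_n)=\sqrt n\big(\lo_{\delta_0,h}u^h-\up_{\delta^*}u^h\big)+O(a_n)=\rho+O(a_n).
\]
By \eqref{eq:bern}, with probability at least $1-1/n$,
\[
\inf_{\delta\in\mathbb B}S_\delta\ge\G\underline u^h(K)+\rho-Cb_n .
\]
The variable $\underline u_i^h(K_i)$ has the law of $u_i^h$ under $r_i$, so $\G\underline u^h(K)$ has variance $1+O(n^{-1/2})$. The Berry--Esseen theorem and \eqref{eq:cplus} prove the claim.

(iii) Let $\|\tilde h\|>\tau_n$. With probability at least $1-1/n$ we have $\tilde T_{\delta_0,\tilde h}\le\kappa$. On this event, \eqref{eq:local} forces $T_\delta>\kappa$ for every $\delta$, so $\phi_n=1$.
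\end{proof}

\end{document}
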